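\documentclass[a4paper,USenglish,numberwithinsect]{lipics-v2021}
\nolinenumbers
\hideLIPIcs
\usepackage{booktabs}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight Horizon Bounds for Randomized Time-Local File Migration on Trees}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
A time-local online algorithm chooses each output from the last $T$ requests alone. We determine what this restriction costs in online file migration on trees, for every integer migration cost $d\ge1$.

With the full history, the best randomized competitive ratio against an oblivious adversary is $2+1/(2d)$. We prove that for $T\ge d$ the best ratio of a time-local algorithm with shared randomness is $2+1/(2d)+\Theta(\theta_d^{\,T})$. Here $\theta_d=1-1/d+O(1/d^2)$ is explicit, and the hidden constants are absolute. Thus no finite horizon attains the classic optimum, but the gap shrinks exponentially. The lower bound allows the algorithm a clock, and the matching algorithm uses none.

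We also study weaker algorithms on two nodes. A deterministic algorithm without a clock attains the optimal ratio $3$ with $T=8d-4$; the previous bound for general $d$ was $6$. For $T\le3d$, the best deterministic ratio with a clock is $2d/\lceil T/3\rceil+O(1)$. With private randomness only, no horizon gives a ratio below $3-15/d$.
\end{abstract}

\section{Introduction}

In online file migration~\cite{BS89}, a file has to be kept close to the nodes that request it, and moving it is $d$ times as expensive as accessing it. The optimal algorithms for two nodes maintain a counter, whose value may depend on requests arbitrarily far in the past.

Pacut, Parham, Rybicki, Schmid, Suomela, and Tereshchenko~\cite{PPRSST} introduced \emph{time-local} online algorithms, which have no such memory: they see only the last $T$ requests. Their main case study is file migration on two nodes. They synthesize algorithms for $T\le4$ by computer, give a $6$-competitive deterministic algorithm for $T\ge6d$, and prove a lower bound of $2d/T$ for $T\le d$.

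For $T>d$, these results give no lower bound beyond those for algorithms with the full history. They leave open whether a long but finite horizon costs anything at all. In this work, we show that the answer depends on randomness. On two nodes, a horizon linear in $d$ is as good as the full history for deterministic algorithms. For randomized algorithms no horizon is, and we determine the loss up to a constant factor.

\subsection{Model: File Migration and Time-Local Algorithms}

\subparagraph*{File Migration.}
A \emph{network} is a finite metric space. A \emph{tree} is the shortest-path metric of a tree with positive edge lengths. Throughout, $d\ge1$ and $T\ge1$ are integers. The file starts at a fixed node $y_0$. In step $t$, a request $x_t$ arrives, the algorithm picks a node $y_t$, and it pays
\[
\dist(y_{t-1},x_t)+d\cdot\dist(y_{t-1},y_t).
\]
An algorithm is \emph{$c$-competitive} if its expected cost on every fixed input is at most $c\cdot\OPT$ plus a constant independent of the input. In particular, the adversary is oblivious.

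\subparagraph*{Time-Local Algorithms.}
We use the classes of~\cite{PPRSST}. A deterministic algorithm is \emph{$T$-time-local} if $y_t=A_t(x_{t-T+1},\dots,x_t)$, with placeholders in positions before the first request. It is \emph{regular} if $A_t$ does not depend on $t$; a \emph{clocked} algorithm may use $t$. Our algorithms read a placeholder as a request at $y_0$.

A \emph{mixed} algorithm draws one deterministic $T$-time-local algorithm at the start, so its randomness is shared by all steps. A \emph{behavioral} algorithm gives each step private, independent coins. A general randomized algorithm may use both.

\subsection{Contributions}

Table~\ref{tab:results} summarizes our results. We write $c^*=2+1/(2d)$.

\begin{table}[t]
\caption{Bounds on the best competitive ratio with horizon $T$. The first row is for trees, and the others are for two nodes.}\label{tab:results}
\centering
\begin{tabular}{@{}lll@{}}
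\toprule
Algorithms & Known before & This work\\
\midrule
mixed, $T\ge d$ & $\ge c^*$ \cite{CLRW} & $c^*+\Theta(\theta^T)$\\
deterministic, regular & $\le\max\{6,\,4+12d/T\}$ \cite{PPRSST} & $\le\max\{3,\,2+8d/(T+1)\}$\\
deterministic, clocked, $T\le d$ & $\ge 2d/T$ \cite{PPRSST} & $2d/\lceil T/3\rceil+O(1)$\\
behavioral & $\ge c^*$ \cite{CLRW} & $\ge3-15/d$\\
\bottomrule
\end{tabular}
\end{table}

\subparagraph*{The Price of a Finite Horizon.}
Let $\omega>0$ be the solution of $\sinh(2d\omega)=(2d+1)\sinh\omega$, and let
\begin{equation}\label{eq:theta}
\theta=\theta_d=\frac{\sinh((2d-1)\omega)}{(2d+2)\sinh\omega}.
\end{equation}
Then $\theta_1=1/4$ and $\theta_d=1-1/d+O(1/d^2)$. Our main result is that, on every tree with at least one edge and for $T\ge d$, the best randomized ratio is $c^*+\Theta(\theta^T)$, with or without a clock (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). For $0<\eps\le1$, the shortest horizon that gives the ratio $c^*+\eps$ is therefore
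\[
\frac{\ln(1/\eps)}{\ln(1/\theta)}\pm O(d)=(d\pm O(1))\ln(1/\eps)\pm O(d).
\]

\subparagraph*{Forgetting as a Bet.}
Both bounds come from one observation. Any deviation from the optimal full-history algorithm is a bet on the next request, and the bet is fair under a certain Markov chain. A time-local algorithm is forced to deviate when the visible requests do not determine the counter. Under the chain, this has probability of order $\theta^T$. A fair game cannot cover this risk with less initial capital, which gives the lower bound. Our algorithm places a stake of order $\theta^T$ on the event that it will have to forget, and reinvests the winnings. Whenever that event occurs, it has won enough to pay for it.

\subparagraph*{Deterministic Algorithms.}
On two nodes, we give a regular algorithm that is $3$-competitive for $T\ge8d-4$ (Theorem~\ref{thm:peak}). This is optimal even with the full history~\cite{BS89}. For $d=1$ and $T=4$, it coincides with the algorithm $A_3$ synthesized in~\cite{PPRSST}. For short horizons, we raise the deterministic lower bound from $2d/T$ to $2d/\lceil T/3\rceil$. A clocked algorithm matches it up to an additive $4$ when $T\le3d$ (Theorem~\ref{thm:clocked}).

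\subparagraph*{Shared vs.\ Private Randomness.}
Pacut et al.\ ask how their types of randomness compare. We separate them on two nodes: behavioral algorithms cannot beat $3-15/d$ with any horizon (Theorem~\ref{thm:private}), whereas mixed algorithms approach $2+1/(2d)$.

\subsection{Prior Work on File Migration and Bounded Recall}

Black and Sleator~\cite{BS89} showed that the deterministic ratio on trees is $3$. Chrobak, Larmore, Reingold, and Westbrook~\cite{CLRW} showed that the randomized ratio on trees is $c^*$. Their work-function algorithm for two nodes is our baseline, and we follow them in treating a tree edge by edge. For general networks, see Westbrook~\cite{Wes94} and Bienkowski, Byrka, and Mucha~\cite{BBM}.

The usual way to bound the horizon is to restart a full-history algorithm periodically. Pacut et al.~\cite{PPRSST} do this for bounded monotone games, a class that excludes file migration. Schneider and Vodrahalli~\cite{SV24} average over restarts to learn with bounded recall, and show that the optimal regret per round is of order $1/\sqrt T$. In both cases the guaranteed loss decays only polynomially.

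Viewing a prediction strategy as a martingale goes back to Cover~\cite{Cov65}. Kapralov and Panigrahy~\cite{KP11} grow exponentially small stakes in order to predict almost without loss. Our decomposition of the counter into strips is a discrete form of the relay representation used in the theory of hysteresis~\cite{BSp96}.

\section{File Migration as a Betting Game}

We work with two nodes $-1$ and $+1$ at distance $1$, and reduce the other networks to this case in Lemma~\ref{lem:networks}. The file starts at $-1$. We write $s_t\in\{\pm1\}$ for request $t$, and set $s_t=-1$ for $t\le0$ unless stated otherwise.

Let $\sigma_t=s_ts_{t-1}$. Step $t$ is a \emph{repeat} if $\sigma_t=1$ and a \emph{turn} otherwise. The \emph{walk} is given by $X_t=X_{t-1}+s_t$ and $X_0=0$. We write $a^+=\max\{a,0\}$.

\subsection{Fractional Algorithms and Their Cost}

\subparagraph*{The Counter.}
Let $w_0=-d$, and let $w_t$ be $w_{t-1}+s_t$ clipped to $[-d,d]$. Put $\alpha_t=|w_t-w_{t-1}|$. Step $t$ is \emph{active} if $\alpha_t=1$ and \emph{blocked} otherwise. Note that $|w_t|=d$ implies $w_t=s_td$, so every blocked step is a repeat. Let $N$ be the number of active steps.

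\begin{lemma}\label{lem:opt}
$N\le2\,\OPT\le N+d$.
\end{lemma}
\begin{proof}
Let $K_t(y)$ be the least cost of serving $t$ requests and ending at $y$. Then $K_t(s_t)=K_{t-1}(s_t)$ and $K_t(-s_t)=\min\{K_{t-1}(-s_t)+1,\,K_{t-1}(s_t)+d\}$. By induction, $K_t(-1)-K_t(+1)=w_t$, and $K_t(-1)+K_t(+1)$ grows by $\alpha_t$ in step $t$. After $n$ requests, $2\,\OPT=d+N-|w_n|$.
\end{proof}

\subparagraph*{Fractional Algorithms.}
A \emph{fractional} algorithm outputs $z_t\in[-d,d]$, meaning that a fraction $(1+z_t/d)/2$ of the file is at $+1$. Twice its cost is $C(z)=\sum_tC_t$, where
\[
C_t=1-s_tz_{t-1}/d+|z_t-z_{t-1}|.
\]
The algorithm of~\cite{CLRW} is $z_t=w_t$. We measure the deviation from it by the \emph{lag} $e_t=s_t(w_t-z_t)$, and define
\[
\xi_t=1-(1+1/d)\sigma_t,\qquad b_t=(e_t-\sigma_te_{t-1}-\alpha_t)^+,\qquad \Phi_t=e_t+w_t^2/(2d).
\]

\begin{lemma}\label{lem:identity}
For every real sequence $z$, we have $C_t=c^*\alpha_t-\xi_te_{t-1}+2b_t-(\Phi_t-\Phi_{t-1})$.
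\end{lemma}
\begin{proof}
Since $z_t=w_t-s_te_t$, we have $s_t(z_t-z_{t-1})=\alpha_t-e_t+\sigma_te_{t-1}$. Hence
\[
|z_t-z_{t-1}|=\alpha_t-e_t+\sigma_te_{t-1}+2b_t .
\]
Checking active and blocked steps separately gives
\[
1-\frac{s_tz_{t-1}}d=\Bigl(1+\frac1{2d}\Bigr)\alpha_t-\frac{w_t^2-w_{t-1}^2}{2d}+\frac{\sigma_te_{t-1}}d .
\]
Add the two equations.
\end{proof}

A lag $e$ is thus a bet that wins $(2+1/d)e$ on a turn and loses $e/d$ on a repeat. The term $2b_t$ is a penalty for moving away from the current request. Let
\[
r=\frac1{2d+2}.
\]
In \emph{the chain}, each step is a turn independently with probability $r$. Then $\E\xi_t=0$, so every bet is fair.

\begin{lemma}\label{lem:networks}
\begin{enumerate}
\item[(i)] A $c$-competitive randomized $T$-time-local algorithm on any network with at least two nodes yields a $c$-competitive clocked fractional algorithm with horizon $T$.
\item[(ii)] A $c$-competitive regular fractional algorithm with horizon $T$ yields a $c$-competitive regular mixed $T$-time-local algorithm on every tree.
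\end{enumerate}
\end{lemma}
\begin{proof}
(i) Issue requests only at $y_0$ and at one other node, and scale their distance to $1$. The map $\pi(y)=\min\{\dist(y_0,y),1\}$ is $1$-Lipschitz and sends these nodes to $0$ and $1$. So $z_t=d\,(2\,\E\pi(y_t)-1)$ costs at most the expected cost of the algorithm. It depends only on $t$ and the last $T$ requests. The offline cost in the network is at most that on two nodes.

(ii) Each edge splits the tree into two sides and so defines a two-node instance. Run the fractional algorithm on each of them. This gives a point of the cube with one coordinate in $[0,1]$ per edge. Equip the cube with the $\ell_1$ metric weighted by edge lengths; the nodes of the tree embed isometrically in it. The cost in the cube is the weighted sum of the two-node costs. The weighted sum of the two-node optima is at most $\OPT$.

Only finitely many points of the cube occur. We extend the identity on the nodes to a $1$-Lipschitz map $\pi$ from these points to the continuous tree, using the standard argument of~\cite{AP56}. To add a point $p$, consider the balls with center $\pi(q)$ and radius $\|p-q\|$, over all points $q$ already mapped. They intersect pairwise by the triangle inequality. Being subtrees, they have a common point, which we take as $\pi(p)$. Applying $\pi$ increases no cost.

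Finally, draw one uniform $u\in(0,1)$ at the start. Cut every edge at the fraction $u$ of its length, and round each point to the node in its piece. This preserves all distances in expectation.
\end{proof}

\subsection{Strips and the Constant \texorpdfstring{\boldmath$\theta$}{theta}}

A \emph{strip} is a set of $2d$ consecutive integers. While the walk is in a given strip, let $v_t\in\{1,\dots,2d\}$ be the number of further copies of $s_t$ needed to leave it. A repeat changes $v$ to $v-1$, and a turn changes $v$ to $2d-v$. The result is $0$ exactly when the walk leaves the strip.

Let $H(v)=\sinh(v\omega)/\sinh\omega$. The number $\omega$ exists and is unique, because
\begin{equation}\label{eq:cosh}
\frac{\sinh(2d\omega)}{\sinh\omega}=\sum_{j=0}^{2d-1}\cosh\bigl((2d-1-2j)\omega\bigr)
\end{equation}
increases from $2d$ to infinity. By definition, $H(2d)=2d+1$ and $\theta=rH(2d-1)$.

\begin{lemma}\label{lem:H}
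For $1\le v\le2d$,
\begin{equation}\label{eq:eigen}
(1-r)H(v-1)+rH(2d-v)=\theta H(v).
\end{equation}
In the same range, $1\le H(v)-H(v-1)\le2$ and $v\le H(v)\le(1+\frac1{2d})v$. Moreover,
\[
\frac1{1+3/d}\le\theta\le2dr=\frac d{d+1}\qquad\text{and}\qquad\theta=1-\frac1d+O\Bigl(\frac1{d^2}\Bigr).
\]
\end{lemma}
\begin{proof}
The left side of~\eqref{eq:eigen} is a linear combination of $\sinh(v\omega)$ and $\cosh(v\omega)$. At $v=0$ it equals $-(1-r)+r(2d+1)=0$, so it is a multiple of $H(v)$. Setting $v=1$ gives the factor.

The function $H$ is convex on $[0,2d]$, with $H(0)=0$, $H(1)=1$, and $H(2d)=2d+1$. This gives the bounds on $H$ and on its increments. It also gives $2d-1\le H(2d-1)\le2d$, and hence the bounds on $\theta$.

By~\eqref{eq:cosh}, $2d+1\ge2d+\omega^2d(4d^2-1)/3$, so $\omega^2\le d^{-3}$. Therefore $H(2d-1)=(2d+1)\cosh\omega-\cosh(2d\omega)=2d+O(1/d)$.
\end{proof}

\section{Randomized Time-Local Algorithms}

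In this section, we prove our main result. We have not optimized the constants.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] On any network with at least two nodes, every $c$-competitive randomized $T$-time-local algorithm, clocked or regular, has $c\ge c^*+\theta^T/252$.
\item[(ii)] On every tree and for $T\ge135d$, there is a regular mixed $T$-time-local algorithm with competitive ratio $c^*+\theta^{T-135d}/3$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
On every tree with at least one edge and for $T\ge d$, the best ratio of a randomized $T$-time-local algorithm is $c^*+\Theta(\theta^T)$, with absolute constants.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:H}, $\theta^d\ge\exp(-3)$. This settles the case $T\ge135d$. For $d\le T<135d$ we have $\theta^T=\Theta(1)$, and Theorem~\ref{thm:peak} with Lemma~\ref{lem:networks}(ii) gives a ratio of at most $10$.
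\end{proof}

\subsection{A Lower Bound}

Fix a $c$-competitive algorithm and put $\eps=(c-c^*)^+$. We first remove the clock. Call a two-sided periodic input \emph{anchored} if it contains $2d$ consecutive equal requests. Such a run determines the counter.

\begin{lemma}\label{lem:regular}
There is a map $A\colon\{\pm1\}^T\to[-d,d]$ with $A(-B)=-A(B)$ for which the following holds. On every anchored input, $z_t=A(s_{t-T+1},\dots,s_t)$ satisfies $\sum C_t\le(c^*+\eps)\sum\alpha_t$, where the sums run over one period.
\end{lemma}
\begin{proof}
Let $(A_t)$ be the fractional algorithm from Lemma~\ref{lem:networks}(i). Let $\bar A$ be a limit point of the averages $\frac1n\sum_{t=T+1}^{T+n}A_t$. Fix an anchored input with period $p$ and with $N_p$ active steps per period. Let $B_i$ be its window of $T$ requests ending at position $i$. The function
\[
\Psi(A',A'')=\sum_{i=1}^p\bigl(1-s_iA'(B_{i-1})/d+|A''(B_i)-A'(B_{i-1})|\bigr)
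\]
is convex and continuous.

Run $(A_t)$ on all $p$ shifts of the input. For $t>T$, the values $C_t$ of these runs add up to $\Psi(A_{t-1},A_t)$. By competitiveness and Lemma~\ref{lem:opt},
\[
\sum_{t=T+1}^{T+n}\Psi(A_{t-1},A_t)\le c\,nN_p+O(1).
\]
Dividing by $n$ and using convexity gives $\Psi(\bar A,\bar A)\le cN_p$. The same holds for the negated input. By convexity again, $A(B)=(\bar A(B)-\bar A(-B))/2$ is as required.
\end{proof}

From now on we use this map $A$. Constant inputs have no active steps, so $A(s,\dots,s)=sd$. We consider inputs with a constant past of either sign: $s_t=s_0$ for $t\le0$, and $w_0=s_0d$. Then $e_0=0$. Define the \emph{winnings} and the \emph{capital} by
\[
G_t=\sum_{j=1}^t\xi_je_{j-1},\qquad Y_t=G_t+\eps(t+7d).
\]

\begin{lemma}\label{lem:capital}
On every such input, $Y_t\ge\eps$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Suppose first that $|w_t|=d$. Append $\max\{T,2d\}$ copies of $s_t$, ending at time $n$. The new steps are blocked, and their lags are nonnegative because $|z|\le d$. Hence $G_n\le G_t$, and at most $t$ of the $n$ steps are active.

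At time $n$, the window and the counter are as at time $0$, up to sign. Repeat the $n$ steps periodically, with alternating signs if $s_n\ne s_0$. The resulting input is anchored, and every copy contributes the same winnings. Lemmas~\ref{lem:identity} and~\ref{lem:regular} give $G_n\ge-\eps t$, and so $G_t\ge-\eps t$.

For general $t$, continue the input with the chain. Split the future into blocks of $2d$ steps, and stop after the first block without a turn. At that point $|w|=d$. A block has no turn with probability $(1-r)^{2d}\ge1/3$, so the expected delay is at most $6d$. The process $G$ is a martingale with bounded increments. Optional stopping gives $G_t\ge-\eps(t+6d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Set $s_1=+1$ and draw $s_2,s_3,\dots$ from the chain. We run $A$ on this sequence after each of the two constant pasts, and mark the two runs by superscripts $\pm$.

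Let $U_t$ be the number of strips that contain all of $X_0,\dots,X_t$. If $M_t$ and $m_t$ are the maximum and minimum of these points, then $U_t=(2d-M_t+m_t)^+$. While $U_t>0$, we have $w_t^+=d-(M_t-X_t)$ and $w_t^-=-d+(X_t-m_t)$. Thus $w_t^+-w_t^-=U_t$. For $t\ge T$ the two runs see the same window, and so
\begin{equation}\label{eq:confusion}
|e_t^+|+|e_t^-|\ge U_t .
\end{equation}
Let $J$ be the first turn after time $T$. We bound $\E U_{J-1}$ from both sides.

\emph{Upper bound.} Let $\kappa$ be the first time with $U_\kappa=0$. A block of $2d$ steps without a turn leaves every strip, so $\E\kappa\le1+6d\le7d$. Since $G_1=0$, optional stopping gives, in either run and for every stopping time $\tau\ge1$,
\begin{equation}\label{eq:stopping}
\E Y_{\tau\wedge\kappa}\le14\eps d .
\end{equation}
Step $J$ is a turn, so $Y_J=Y_{J-1}+\eps+(2+1/d)e_{J-1}$. By Lemma~\ref{lem:capital}, we have $Y_J\ge2e_{J-1}$ if $e_{J-1}\ge0$, and $Y_{J-1}\ge2|e_{J-1}|$ otherwise. With~\eqref{eq:confusion}, this gives
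\[
2U_{J-1}\le\sum_\pm\bigl(Y^\pm_{J-1}+Y^\pm_J\bigr)\mathbf 1[J\le\kappa].
\]
By~\eqref{eq:stopping}, $\E[Y_J;\,J\le\kappa]\le14\eps d$. Next, $J\le\kappa$ forces $J-1<T+2d$. Step $t+1$ is a turn independently of the past, so
\[
\E[Y_{J-1};\,J\le\kappa]\le\sum_{t=T}^{T+2d-1}r\,\E Y_{t\wedge\kappa}\le14\eps d .
\]
Hence $\E U_{J-1}\le28\eps d$.

\emph{Lower bound.} The strips containing $X_0$ and $X_1$ have $v_1=1,\dots,2d-1$. Fix one of them, and set $v_t=0$ from its first exit on. By~\eqref{eq:eigen}, $\E H(v_T)=\theta^{T-1}H(v_1)$. Given $v_T=v$, the walk stays in the strip through time $J-1$ with probability $1-(1-r)^v\ge rv/3$. Summing over the strips and using Lemma~\ref{lem:H},
\[
\E U_{J-1}\ge\frac r3\cdot\frac{2d}{2d+1}\cdot\theta^{T-1}\sum_{v=1}^{2d-1}v
\ge\frac{\theta^T}3\cdot\frac{d(2d-1)}{2d+1}\ge\frac{d\,\theta^T}9 .
\]
Together, the two bounds give $\eps\ge\theta^T/252$.
\end{proof}

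\subsection{A Matching Algorithm}

We write the counter as a sum of $2d$ terms, each of which can be forgotten separately.

\subparagraph*{Visits.}
A \emph{visit} $V$ is a maximal time interval $[t_0,t_1)$ that the walk spends in one strip. Its sign is $\sgn V=s_{t_0}$, the direction of entry. Exactly $2d$ visits are ongoing at each time.

A step $t$ with $t_0<t<t_1$ is \emph{fresh} for $V$ if $X_t$ has not occurred earlier in $V$, and \emph{stale} otherwise. The points seen during $V$ form an interval that contains one end of the strip. So $V$ has fewer than $2d$ fresh steps, and all of them are repeats.

\begin{lemma}\label{lem:visits}
We have $w_t=\frac12\sum\sgn V$, summed over the visits ongoing at time $t$. If step $t$ is blocked, then all visits ongoing at time $t-1$ have sign $s_t$, those with smaller $v_{t-1}$ began earlier, and step $t$ is stale for none of them.
\end{lemma}
\begin{proof}
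List the ongoing visits from the lowest strip to the highest. A request $+1$ deletes the first and appends one of sign $+1$. A request $-1$ deletes the last and prepends one of sign $-1$. Hence the signs stay sorted, and half their sum evolves like $w_t$.

Let step $t$ be blocked, say with $s_t=+1$. All signs at time $t-1$ are then $+1$. Each of these visits began at the lowest point of its strip, which lies in no higher strip. So visits to lower strips began earlier. In particular, each of them has so far stayed inside the lowest strip, which $X_t$ leaves.
\end{proof}

\subparagraph*{Stakes.}
Assume $T\ge135d$, and set
\[
L=T-135d,\qquad F=\frac1{12d},\qquad\delta=\frac{F\theta^L}d .
\]
Every visit carries a \emph{stake} $f_t\in[0,F]$. It starts with $f_{t_0}=0$ and changes by two rules.
\begin{description}
\item[Rule 1.] On a stale step, $f_t=\min\{F,\ f_{t-1}/\theta+\delta\}$.
\item[Rule 2.] On a fresh step, $f_t=\theta f_{t-1}$.
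\end{description}
An ongoing visit is \emph{young} at time $t$ if $t-t_0<T$, and \emph{old} otherwise.

\subparagraph*{The Output.}
For $1\le v\le2d$, let $g(v)=dr\,\bigl(H(2d-v)-H(v-1)\bigr)$. The algorithm computes
\[
\hat z_t=\sum_{V\text{ young at }t}\Bigl(\frac{\sgn V}2-s_t\,f^V_t\,g(v^V_t)\Bigr),
\]
and outputs $z_t$, the value $\hat z_t$ clipped to $[-d,d]$. The last $T$ requests determine the young visits and their stakes. Thus this is a regular fractional algorithm with horizon $T$.

\subsection{Analysis of the Algorithm}

We begin with the properties of the bet $g$. By part~(a), it replicates the function $H$ on either outcome of a step.

\begin{lemma}\label{lem:g}
Let $X_{t-1}$ lie in a strip, and put $v_t=0$ if step $t$ leaves it.
\begin{enumerate}
\item[(a)] $\theta H(v_{t-1})+\xi_t\,g(v_{t-1})=H(v_t)$.
\item[(b)] $g(2d+1-v)=-g(v)$, and $0\le g(v)\le d$ for $v\le d$.
\item[(c)] If $v_t>0$, then $g(v_t)-\sigma_tg(v_{t-1})\le2$.
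\item[(d)] For $1\le v<2d$, we have $\theta g(v)-g(v+1)=\frac d{2d+1}(1-\theta^2)H(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), substitute~\eqref{eq:eigen}, and note that $dr\xi_t$ equals $-r$ on a repeat and $1-r$ on a turn. Part (b) follows from the definition and $H(2d-1)\le2d$. In (c), the left side is $dr$ times a sum of two increments of $H$, so it is at most $4dr\le2$.

For (d), apply (a) to a turn, and then apply~\eqref{eq:eigen} at $2d-v$:
\[
\theta g(v)=\frac d{2d+1}\bigl((1-r)H(2d-v-1)+(r-\theta^2)H(v)\bigr).
\]
Now subtract $g(v+1)=\frac d{2d+1}(1-r)\bigl(H(2d-v-1)-H(v)\bigr)$.
\end{proof}

In the rest of this section, $e_t$ and $b_t$ refer to the unclipped sequence $\hat z$. By Lemma~\ref{lem:visits}, $e_t=\sum_Ve^V_t$, where
\[
e^V_t=\begin{cases}f_t\,g(v_t)&\text{if $V$ is young at time $t$,}\\ s_t\sgn V/2&\text{if $V$ is old at time $t$,}\\0&\text{if $V$ is not ongoing.}\end{cases}
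\]

\begin{lemma}\label{lem:clip}
$C(z)\le C(\hat z)+O(d)$.
\end{lemma}
\begin{proof}
We first show that $e_{t-1}\ge0$ whenever step $t$ is blocked. Of two ongoing visits, the earlier one has the larger stake, or the stakes are equal. Indeed, a step that is stale for the later visit is stale for the earlier one. Both rules are monotone, and Rule~1 gives at least as much as Rule~2.

By Lemma~\ref{lem:visits}, the stakes at time $t-1$ are therefore nonincreasing in $v$, and $v$ takes each value in $\{1,\dots,2d\}$ once. Pairing $v$ with $2d+1-v$ and using Lemma~\ref{lem:g}(b), we get $\sum fg(v)\ge0$ over all ongoing visits. An old visit contributes $1/2\ge fg(v)$ to the lag. So $e_{t-1}\ge0$.

Let $o_t=\hat z_t-z_t$, so that $|o_t|=O(d)$ and $o_0=0$. Both $z_t$ and $o_t$ are nondecreasing functions of $\hat z_t$. Hence
\[
C(z)-C(\hat z)=\sum_t\bigl(s_to_{t-1}/d-|o_t-o_{t-1}|\bigr).
\]
On a blocked step, $s_t\hat z_{t-1}=d-e_{t-1}\le d$, so $s_to_{t-1}\le0$. On an active step, $s_t=w_t-w_{t-1}$. Summation by parts now gives
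\[
\sum_{t=1}^ns_to_{t-1}\le\sum_{t=1}^no_{t-1}(w_t-w_{t-1})\le d|o_n|+d\sum_{t=1}^n|o_t-o_{t-1}|.\qedhere
\]
\end{proof}

\subparagraph*{Charging the Visits.}
Let $D^V_t=e^V_t-\sigma_te^V_{t-1}$. Call step $t$ \emph{smooth} for $V$ if it is stale for $V$ and $V$ is young at time $t$. On a smooth step, $0\le f_t-f_{t-1}\le3F/d+\delta\le4F/d$. By Lemma~\ref{lem:g}(b,c),
\[
D^V_t=(f_t-f_{t-1})g(v_t)+f_{t-1}\bigl(g(v_t)-\sigma_tg(v_{t-1})\bigr)\le6F=\frac1{2d}.
\]
A step is smooth for at most $2d$ visits, and for none if it is blocked. So these terms add up to at most $\alpha_t$. Define the \emph{loss} of $V$ by
\[
\ell^V_t=-\xi_te^V_{t-1}+\begin{cases}0&\text{if step $t$ is smooth for $V$,}\\2(D^V_t)^+&\text{otherwise.}\end{cases}
\]
Since $b_t=(\sum_VD^V_t-\alpha_t)^+$, we obtain
\begin{equation}\label{eq:charge}
-\xi_te_{t-1}+2b_t\le\sum_V\ell^V_t .
\end{equation}

\begin{lemma}\label{lem:loss}
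Up to any time, the total loss of a visit is at most $2d\delta$ times its number of smooth steps so far.
\end{lemma}
\begin{proof}
Let $W_t=\theta f_tH(v_t)$ while $V$ is young, and $W_t=0$ otherwise. As $W$ is nonnegative and starts at $0$, it suffices to bound the sum of the amortized losses $a_t=\ell_t+W_t-W_{t-1}$. The entry step has $a_t=0$. If $V$ is young at time $t-1$, then Lemma~\ref{lem:g}(a) gives
\begin{equation}\label{eq:selffinancing}
W_{t-1}+\xi_te^V_{t-1}=f_{t-1}H(v_t).
\end{equation}
We distinguish four cases.
\begin{description}
\item[Case 1: a smooth step.] By~\eqref{eq:selffinancing}, $a_t=(\theta f_t-f_{t-1})H(v_t)\le\theta\delta(2d+1)\le2d\delta$. If $f_{t-1}=F$, we call the step \emph{full}. A full step has
\[
a_t=-(1-\theta)FH(v_t)\le-\frac{Fv_t}{d+1}.
\]
\item[Case 2: a fresh step, with $V$ young at time $t$.] Here $\sigma_t=1$ and $v_{t-1}=v_t+1$. By Lemma~\ref{lem:g}(d), $2(D_t)^+\le(1-\theta^2)f_{t-1}H(v_t)$. By~\eqref{eq:selffinancing} and Rule~2, $a_t\le0$.
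\item[Case 3: the exit step, with $V$ young at time $t-1$.] This is a repeat from $v=1$ or a turn from $v=2d$. In both cases $D_t\le0$ by Lemma~\ref{lem:g}(b), and so $a_t=0$.
\item[Case 4: the steps from $t^*=t_0+T$ on, if $t^*<t_1$.] At $t^*$ we have $D\le1/2+Fd$, so $a_{t^*}\le7/6$ by~\eqref{eq:selffinancing}. Afterwards $D_t=0$, except that $D_t\le1/2$ at the exit. For $t^*<t\le t_1$,
\[
-\xi_te^V_{t-1}=\frac{\sgn V}2\Bigl(s_t-s_{t-1}+\frac{X_t-X_{t-1}}d\Bigr).
\]
These terms telescope to at most $2$ up to any time. The total for this case is at most $7/6+1+2<5$.
\end{description}
It remains to show that a visit that becomes old has saved at least $5$ in its full steps.

First, the stake reaches $F$ by time $t_0+L+5d$. Suppose that it does not, so the cap in Rule~1 is never used until then. Each of the first $d$ stale steps adds $\delta$. By time $t_0+L+5d$, it is followed by at least $L+2d$ stale steps and at most $2d$ fresh steps. The stake is then at least $d\delta\theta^{-L}=F$, a contradiction.

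From the moment the stake reaches $F$, keep an integer $k$ that starts at $0$. Increase it on fresh steps, and decrease it on stale steps if it is positive. By induction, $f\ge F\theta^k$. Hence every later stale step with $f_{t-1}<F$ decreases $k$, and there are at most $2d$ such steps. So all but at most $4d$ of the steps $t$ with $t_0+L+5d<t<t_0+T$ are full. There are at least $129d$ steps in this range.

Let $\chi_t$ be $X_t$ minus the midpoint of the strip, so that $|\chi_t|<d$. Then
\[
v_t=d+\tfrac12-s_t\chi_t=d-\tfrac12(\chi_t^2-\chi_{t-1}^2).
\]
The values $v_t$ in the range thus sum to at least $129d^2-d^2/2$. The steps that are not full account for at most $8d^2$. The full steps therefore save at least $120d^2F/(d+1)\ge5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
No visit has a stale step or a loss before time $1$. Each active step is smooth for at most $2d$ visits, and each blocked step for none. By Lemma~\ref{lem:loss}, the total loss of all visits is at most $4d^2\delta N=\theta^LN/3$. Lemma~\ref{lem:identity}, inequality~\eqref{eq:charge}, and Lemma~\ref{lem:clip} give
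\[
C(z)\le(c^*+\theta^L/3)N+O(d).
\]
The algorithm pays $C(z)/2$, and $N\le2\,\OPT$. Lemma~\ref{lem:networks}(ii) completes the proof.
\end{proof}

\section{Deterministic Time-Local Algorithms}

This section and the next concern two nodes. We call a move from $-1$ to $+1$ an \emph{up-move}.

\subsection{Tight Bounds for Short Horizons with a Clock}

The lower bound of~\cite{PPRSST} uses runs of $T$ equal requests. Against a deterministic algorithm, runs of a third of that length suffice. The matching algorithm is a variant of Move-To-Min~\cite{ABF} with overlapping windows.

\begin{theorem}\label{thm:clocked}
Let $m=\lceil T/3\rceil$. On two nodes, every $c$-competitive deterministic clocked $T$-time-local algorithm has $c\ge2d/m$. If $T\le3d$, there is such an algorithm with $c=2d/m+4$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We may assume $T=3m$. For all large $t$, the map $A_t$ sends each constant window to the requested node, since otherwise the ratio is unbounded. Let $B$ be the window consisting of runs of $-1$, $+1$, and $-1$, each of length $m$.

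Suppose that $A_t(B)=+1$ for infinitely many $t$. Choose a sparse sequence of such times, and let the input be $-1$ except for one copy of $B$ ending at each of them. For each copy, the algorithm moves twice, while staying at $-1$ costs $m$. The case in which $A_t(-B)=-1$ infinitely often is symmetric.

Otherwise, $A_t(B)=-1$ and $A_t(-B)=+1$ for all large $t$. Let the input alternate between the nodes in runs of length $m$. In each late period the algorithm moves twice, while staying put costs $m$.

\emph{Upper bound.} At each multiple of $m$, called a \emph{tick}, move to the majority of the last $2m-1$ requests. This needs a horizon of $3m-2\le T$. Consider a maximal interval of steps that an optimal solution serves from one node, say $-1$. Let it contain $h$ requests to $+1$.

Each request lies in the windows of at most two ticks. So at most $2h/m$ ticks with windows inside the interval choose $+1$. The algorithm thus serves at most $2h+3m$ steps of the interval from $+1$, and its service cost is at most $3h+3m$.

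Up-moves are at least $2m$ steps apart, so their windows are disjoint. The interval has at most $h/m+1$ up-moves, and at most $2h/m+3$ moves in all. The algorithm pays at most $(3+2d/m)h+3m+3d$. The optimum pays $h+d$, except in one interval. Since $m\le d$, we have $3m+3d\le(2d/m+4)d$, and the claim follows.
\end{proof}

\begin{remark}
For $T\le d$, the best randomized ratio lies between $2d/T$~\cite{PPRSST} and $2d/T+2$. The upper bound is an analog of Westbrook's~\cite{Wes94}. Take $z_t=\frac dT\sum_{j=0}^{T-1}s_{t-j}$, which pays $\frac1T\sum_{j=1}^T[s_t\ne s_{t-j}]+\frac dT[s_t\ne s_{t-T}]$ in step $t$. If an optimal solution has service cost $S$ and makes $M$ moves, then $\sum_t[s_t\ne s_{t-j}]\le2S+jM+O(T)$. The total is at most $(2+2d/T)S+(d+\frac{T+1}2)M+O(d)$. So randomness improves on clocked deterministic algorithms by a factor tending to $3$ when $T$ and $d/T$ both grow.
\end{remark}

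\subsection{A Regular Algorithm with Ratio Three}

\begin{theorem}\label{thm:peak}
Let $\lambda=\min\{\lfloor T/4\rfloor+1,\,2d\}$. On two nodes, there is a deterministic regular $T$-time-local algorithm with competitive ratio $2+2d/\lambda$. In particular, the ratio is $3$ for $T\ge8d-4$.
\end{theorem}

For $\lambda=1$, follow the last request. This costs $1+d$ per turn. Every turn is active, so Lemma~\ref{lem:opt} gives the ratio $2+2d$.

Now let $\lambda\ge2$. Call a time $p$ a \emph{peak} if $X_p\ge X_j$ for all $j\in[p-2\lambda+1,p]$. At time $t$, the algorithm applies two rules.
\begin{description}
\item[Rule 1.] Output $+1$ if there is a peak in $[t-2\lambda+3,t]$, and the latest such peak $p$ satisfies $X_j>X_p-\lambda$ for all $j\in[p,t]$.
\item[Rule 2.] Otherwise, output $-1$.
\end{description}
The output depends only on the last $4\lambda-4\le T$ requests.

\begin{lemma}\label{lem:peaks}
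Let $p<p'$ be consecutive peaks with $p'>p+1$. For $p\le i\le j\le p'$, we have $X_j\le X_p$ and $X_j-X_i\le\lambda$.
\end{lemma}
\begin{proof}
The first time $j>p$ with $X_j\ge X_p$, if there is one, is a peak. This gives the first claim. Suppose that $X_j-X_i>\lambda$, and let $j'$ be the first time after $i$ with $X_{j'}=X_i+\lambda$. Then $p<j'<p'$ and $j'\ge i+\lambda$. Every $k\in[j'-2\lambda+1,i]$ is within $\lambda$ steps of $i$, so $X_k\le X_{j'}$. Thus $j'$ is a peak, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Add $2\lambda$ requests to $+1$ at both ends of the input. This changes all costs by a bounded amount. It now suffices to bound the cost between consecutive peaks. Fix an optimal solution, and charge it $2d$ for each up-move and nothing for other moves. This changes its cost by at most $d$.

Consider the steps $(p,p']$ between two consecutive peaks. If $p'=p+1$, the algorithm pays nothing, so assume $p'>p+1$. In these steps, let the optimum have service cost $S$ and make $k$ up-moves. Its charge is $Q=S+2dk\ge S+\lambda k$.

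Call a maximal interval of steps $(i,j]\subseteq(p,p']$ \emph{bad} if the algorithm serves all of it from one node and the optimum from the other. On a bad interval, the algorithm's service cost exceeds the optimum's by $X_i-X_j$ if it is at $+1$, and by $X_j-X_i$ if it is at $-1$. Both are at most $\lambda$, by Rule~1 and Lemma~\ref{lem:peaks}.
\begin{description}
\item[Case 1: the algorithm stays at $+1$.] Then $p'-p\le2\lambda-2$, so $X_{p'}$ is the maximum of the walk on $[p,p']$. A bad interval either ends with an up-move of the optimum, or ends at $p'$ and has excess at most $0$. The algorithm pays at most $S+\lambda k\le Q$.
\item[Case 2: the algorithm moves to $-1$ at a time $q$ and returns at $p'$.] Between any two consecutive bad intervals, the optimum makes an up-move. So there are at most $k+1$ of them, and the algorithm pays at most $Q+\lambda+2d$. It suffices to show that $Q\ge\lambda$. This is clear if $k\ge1$, so let $k=0$.

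We have $p'-p\ge2\lambda-1$. This is immediate if $q=p+2\lambda-2$. Otherwise $X_q=X_p-\lambda$. Then $p'-p\le2\lambda-1$ would force $X_{p'}\ge X_p$, which takes at least $2\lambda$ steps.

For some $j\in[p,p']$, the optimum serves $(p,j]$ from $+1$ and $(j,p']$ from $-1$. As $X_j\le X_p$, the first part costs at least $(j-p)/2$. As $p'$ is a peak, the second part costs at least $\min\{p'-j,\,2\lambda-1\}/2$. Hence $S\ge\lambda-1/2$, and $S\ge\lambda$ by integrality.
\end{description}
In both cases, the algorithm pays at most $(2+2d/\lambda)Q$.
\end{proof}

\section{The Limitations of Private Randomness}

Our randomized algorithm keeps one rounding threshold for the whole input. A behavioral algorithm cannot do this, and it pays for movement in every step in which its output is uncertain. We adapt the averaging argument of Black and Sleator~\cite{BS89}.

\begin{theorem}\label{thm:private}
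On two nodes, every $c$-competitive behavioral time-local algorithm, with any horizon and with or without a clock, has $c\ge3-15/d$.
\end{theorem}
\begin{proof}
We may assume $d\ge5$. For a fixed input, the outputs are independent. Let $\mu_t=\Pr[y_t\ne y_{t+1}]$ and $\eta_t=\min_y\Pr[y_t=y]$. By independence, $\mu_t\ge\max\{\eta_t,\eta_{t+1}\}$. Also, $\mu_t\ge1/2$ if $\Pr[y_t=y]\le1/2\le\Pr[y_{t+1}=y]$ for some $y$.

We build the input in phases, which request $+1$ and $-1$ alternately, starting with $+1$. A phase that starts at time $t_0$ and requests $y$ ends at the first time $t_1\ge t_0+3$ such that $\Pr[y_t=y]\ge1/2$ for all $t\in\{t_1-2,t_1-1,t_1\}$. Every phase ends, since otherwise the ratio is unbounded. Consider $k$ phases of total length $n$, and let $M=\sum_{t<n}\mu_t$.

In one phase, the expected number of moves between times $t_0$ and $t_1-2$ is at least $1-\eta_{t_0}-\eta_{t_1-2}$. The last two steps add at least $\eta_{t_1-2}+\eta_{t_1}$. Summing over the phases and using $\eta_0=0$, we get $M\ge k$.

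The expected service cost is $n-\sum_{t<n}\beta_t$, where $\beta_t=\Pr[y_t=s_{t+1}]$. If $\beta_t\le1/2$, then $\beta_t\le\mu_t$. Within a phase, the times with $\beta_t>1/2$ form runs of length at most two. Each run is entered by a step with $\mu\ge1/2$, so there are at most $2M$ runs. Hence $\sum\beta_t\le5M$, and the algorithm pays at least
\[
n+(d-5)M\ge(1-5/d)(n+dk).
\]
Now consider three offline solutions: stay at $-1$, stay at $+1$, or move before every phase. Together they pay $n+dk+O(d)$. So $3\,\OPT\le n+dk+O(d)$, and we let $k$ grow.
\end{proof}

\section{Conclusions}

In this work, we determined the rate at which randomized time-local algorithms for file migration on trees approach the classic optimum. On two nodes, we saw that deterministic algorithms reach their optimum with a linear horizon, and that private coins give almost nothing beyond it when $d$ is large.

Two constants remain open for deterministic algorithms on two nodes. Without a clock and for $1\ll T\ll d$, the best ratio lies between $(6-o(1))d/T$ and $(8+o(1))d/T$. The shortest horizon that gives the ratio $3$ lies between $2d-2$ and $8d-4$. We also do not know for which other metrical task systems randomized time-local algorithms converge exponentially.

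\end{document}
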